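\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{A Short Proof of the Optimality of Dynamic Control Limits for Finite Observation Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Tsung and Xian (2019) constructed a sequential test for a change in the distribution of finitely many dependent observations. Their main theorem states that the test attains any prescribed in-control run length, that it is then the unique optimal test, and that its delay is given by an explicit formula. This article derives optimality, uniqueness and the formula from one telescoping identity, using no result of optimal stopping theory. We also show that attainment and uniqueness, as originally stated, can fail when the test statistic ties with its control limit. Under the same assumptions, we restore attainment by letting the first observation settle ties, and we find the exact condition for the original test to be the unique optimum. The original theorem follows in every case in which it is true.
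\end{abstract}

\renewcommand{\thefootnote}{\fnsymbol{footnote}}
\footnotetext{\emph{MSC 2020 subject classification.} Primary 62L10; secondary 62L15.}

\section{Introduction}

A control chart should signal soon after the distribution of the observations has changed, and seldom before. For an infinite sequence of independent observations, the best compromise is known under several criteria; see Shiryaev (1978) and Moustakides (1986). In practice, monitoring often ends after a fixed number $N$ of observations, and these may be dependent.

We begin with what is known in that setting. Han, Tsung and Xian (2019), hereafter HTX, evaluate a test $T$ by a ratio $A(T)/B(T)$ of a weighted detection delay to a weighted in-control run length, following an idea of Moustakides (2008). Their test compares a statistic $Y_n$ with a dynamic control limit $l_n(c)$. Their Theorem 1 says that, for a suitable $c>0$, it has $B(T)=\gamma$ and minimizes the ratio subject to $B(T)\geq\gamma$; the theorem also asserts uniqueness and gives the minimum. The proof uses two backward inductions to verify two conditional inequalities, and then invokes a lemma of Chow, Robbins and Siegmund (1971). The value is computed separately, and an argument by cases returns to the ratio. Qiao and Han (2019) apply the same method to networks. A journal version is Han, Tsung, Xian and Yu (2022); our comments concern the 2019 text only.

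In this paper we replace those steps by the identity
\[
A(T)=cB(T)-\E_0(l_0(c))+\E_0\Big([l_T(c)-Y_T]^+ +\sum_{n<T}[Y_n-l_n(c)]^+\Big),
\]
which holds for every test and is obtained by summing the definition of $l_n(c)$ up to time $T$. The last term charges a test for stopping below the limit and for continuing above it. The test of HTX pays neither charge. Dividing by $B(T)$ therefore gives its optimality and its value in one line, and the case of equality decides uniqueness.

The statement of HTX needs a correction, because their assumptions allow ties $Y_n=l_n(c)$. When ties occur, a suitable $c$ may not exist and the optimum may not be unique. Our Theorem 1 keeps their assumptions, gives their conclusions whenever these are true, and supplies an optimal test with the same value formula in all remaining cases.

The ideas behind the proof have precedents. The identity is a form of the Doob decomposition of the envelope of Snell (1952), although we use neither notion. Related exact formulas for the loss of a policy are in Kakade and Langford (2002) and, for stopping rules, in Bayer \emph{et al}. (2020, Lemma A.1). In change detection, the closest argument we know is that of Tajer (2026, Appendix M.3), who telescopes a similar recursion to bound a Lagrangian for i.i.d. observations and non-random weights. Lagrange multipliers for constrained stopping appear in Kennedy (1982). Our treatment of ties imitates the Neyman--Pearson lemma, with an atomless observation in place of randomization as in Dvoretzky, Wald and Wolfowitz (1951). What we add is the reduction of the whole theorem to the identity, together with the correction.

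Section 2 recalls the model and states the optimality theorem. Section 3 shows that ties can occur and gives a class of models in which they cannot. Section 4 contains concluding remarks, and the Appendix contains the proofs.

\section{Optimal tests for finitely many observations}

The model, the performance measure and the control limit in this section are those of HTX.

Let $X_0,X_1,\ldots,X_N$, $N\geq2$, be the observations and let $\F_n=\sigma\{X_0,\ldots,X_n\}$. Under $\Pp_0$ there is no change, and $X_j$ has conditional density $p_{0j}$. Under $\Pp_k$, $1\leq k\leq N$, this density is replaced by $p^{(k)}_{1j}$ for $j\geq k$. The expectations are written $\E_0$ and $\E_k$. We assume, for $1\leq k\leq j\leq N$, that
\begin{equation}\label{lr}
\Lambda^{(k)}_j=\frac{p^{(k)}_{1j}(X_j|X_{j-1},\ldots,X_0)}{p_{0j}(X_j|X_{j-1},\ldots,X_0)}
\quad\text{is finite and atomless under }\Pp_0.
\end{equation}
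As in the proof of HTX, $\prod_{j=k}^n\Lambda^{(k)}_j$ is understood to be the density of $\Pp_k$ with respect to $\Pp_0$ on $\F_n$ for $n\geq k$. Remark 2 shows that a singular part would do no harm. Throughout, ``a.s.'' refers to $\Pp_0$, $I(\cdot)$ is the indicator function, and $x^{\pm}=\max\{\pm x,0\}$.

\subsection{The performance measure}

Let $\mathfrak{T}_N$ be the set of tests, that is, of stopping times with values in $\{1,\ldots,N+1\}$. Fix nonnegative $\F_{k-1}$-measurable random weights $w_k,v_k$, $1\leq k\leq N+1$, and put
\[
A(T)=\sum_{k=1}^N\E_k\big(w_k(T-k)^+\big),\qquad
B(T)=\E_0\Big(\sum_{j=1}^Tv_j\Big),\qquad
\J(T)=\frac{A(T)}{B(T)}.
\]
Here $A$ and $B$ are the generalized out-of-control and in-control average run lengths, and $\J$ is the measure $\J_{M,N}$ of HTX. The denominators are taken to be finite, so $\E_0(v_j)<\infty$ for all $j$. No moment condition is placed on the $w_k$.

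\medskip
\textbf{Definition 1.} \textit{A test $T^*$ with $B(T^*)\geq\gamma$ is optimal at level $\gamma$ if $\J(T^*)\leq\J(T)$ for all $T\in\mathfrak{T}_N$ with $B(T)\geq\gamma$.}

\subsection{The optimal test}

The test statistics are $Y_0=0$, $Y_{N+1}=Y_N$ and
\[
Y_n=\sum_{k=1}^nw_k\prod_{j=k}^n\Lambda^{(k)}_j,\qquad 1\leq n\leq N.
\]
For $c\geq0$, the control limits are $l_{N+1}(c)=0$ and
\begin{equation}\label{rec}
l_n(c)=cv_{n+1}+\E_0\big([l_{n+1}(c)-Y_{n+1}]^+\,|\,\F_n\big),\qquad 0\leq n\leq N.
\end{equation}
The map $x\mapsto x^+$ is nondecreasing and 1-Lipschitz. Working back from $l_N(c)=cv_{N+1}$, we therefore have $l_n(0)=0$ and
\begin{equation}\label{lip}
0\leq l_n(c)-l_n(b)\leq(c-b)\,\E_0(v_{n+1}+\cdots+v_{N+1}\,|\,\F_n)\quad\text{a.s.}
\end{equation}
for $0\leq b\leq c$. In particular, $l_n(c)$ is integrable.

With the convention $\min\emptyset=N+1$, let
\begin{align*}
T(c)&=\min\{1\leq n\leq N:\ Y_n\geq l_n(c)\},\\
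\overline{T}(c)&=\min\{1\leq n\leq N:\ Y_n>l_n(c)\}.
\end{align*}
The first is the test $T^*_M(c,N)$ of HTX. We say that there are \emph{no ties at $c$} if $\Pp_0(Y_n=l_n(c))=0$ for $1\leq n\leq N$; the two tests then agree a.s. In general we let the first observation choose between them:
\[
T(c,t)=\begin{cases}\overline{T}(c)&\text{if }\Lambda^{(1)}_1<t,\\ T(c)&\text{otherwise,}\end{cases}
\qquad 0\leq t\leq\infty.
\]
This is a test because $\Lambda^{(1)}_1$ is $\F_1$-measurable, and $T(c,0)=T(c)$.

\medskip
\textbf{Theorem 1.} \textit{Assume \eqref{lr} and let $\E_0(v_1)<\gamma<\sum_{j=1}^{N+1}\E_0(v_j)$. Then
\begin{equation}\label{cg}
c_\gamma=\sup\{c\geq0:\ B(T(c))\leq\gamma\}
\end{equation}
is finite, and there is a smallest $t_\gamma\in[0,\infty]$ for which $T^*=T(c_\gamma,t_\gamma)$ satisfies $B(T^*)=\gamma$. This test has the following properties.}

\textit{(i) $T^*$ is optimal at level $\gamma$. If there are no ties at $c_\gamma$, or more generally if $B(T(c))=\gamma$ has any solution $c$, then $T^*=T(c_\gamma)$ and $c_\gamma>0$.}

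\textit{(ii) Let $T^*=T(c_\gamma)$. The strict inequality $\J(T)>\J(T^*)$ holds for all $T\in\mathfrak{T}_N$ with $B(T)=\gamma$ and $\Pp_0(T\neq T^*)>0$ if and only if
\begin{equation}\label{pos}
\Pp_0(T^*\leq N,\ Y_{T^*}=0)=0.
\end{equation}
This condition holds if there are no ties at $c_\gamma$, and also if $w_1>0$ a.s.}

\textit{(iii) In all cases,
\begin{equation}\label{val}
\J(T^*)=c_\gamma\Big(1-\frac{\E_0(v_1)}{\gamma}\Big)-\frac{\E_0[l_1(c_\gamma)-Y_1]^+}{\gamma}.
\end{equation}}

\textbf{Remark 1.} Theorem 1 of HTX asserts that, for some $c>0$, the test $T(c)$ itself has $B(T(c))=\gamma$, is optimal, is unique in the sense of (ii), and has the value \eqref{val}. If there are no ties at $c_\gamma$, this is exactly what Theorem 1 says. With or without ties, (i) and (ii) show that their assertion is true if and only if $B(T(c_\gamma))=\gamma$ and \eqref{pos} holds, and Theorem 1 then gives all of it.

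\section{Ties with the control limit}

This section is not needed for the proof of Theorem 1. It explains why the provisions for ties cannot be removed. The proof in HTX passes over ties twice: its Step II takes $B(T(c))$ to be continuous in $c$, and its Step I draws a strict inequality from the weak inequality (A.10) of that paper.

In the following examples the $X_j$ are i.i.d. $N(0,1)$ under $\Pp_0$ and $\Lambda^{(k)}_j=\Lambda_j$. Unless stated otherwise, $\Lambda_j=e^{X_j-1/2}$, which corresponds to a unit shift in the mean. All three examples satisfy \eqref{lr}.

\medskip
\textbf{Example 1} (no level is attained). Take $w_k=1$ for all $k$, $v_1=1$, and $v_{n+1}=Y_n$ for $1\leq n\leq N$. If $c\leq1$, then \eqref{rec} gives $l_n(c)=cY_n$ for $1\leq n\leq N$, so $T(c)=1$. If $c>1$, then $l_n(c)\geq cY_n>Y_n$ for these $n$, so $T(c)=N+1$. Hence $B(T(c))=\gamma$ has no solution for any admissible $\gamma$. Moreover, \eqref{com} below gives $A(T)=B(T)-1$, so all tests with $B(T)=\gamma$ perform equally well.

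\medskip
\textbf{Example 2} (levels are missed even with constant weights). Take $N=2$ and all weights equal to 1. Let $\Lambda_2=e^{\theta X_2-\theta^2/2}$, where the shift $\theta=\theta(Y_1)$ depends on the first observation as follows. For $1<y<2$, the function
\[
h(y,\theta)=\E_0\big[1-(1+y)e^{\theta X_2-\theta^2/2}\big]^+
\]
is continuous and increases strictly from 0 to 1 as $\theta$ runs over $(0,\infty)$. Let $\theta(y)$ solve $h(y,\theta)=y-1$, and put $\theta(y)=1$ for other $y$. On the event $G=\{1<Y_1<2\}$ we have $l_1(1)=Y_1$, while $l_1(c)>Y_1$ for $c>1$. Since $T(c)$ is nondecreasing in $c$, the function $B(T(c))=\E_0(T(c))$ jumps by at least $\Pp_0(G)>0$ at $c=1$.

\medskip
\textbf{Example 3} (every level is attained, but uniqueness fails). Take $N=2$, $v_1=1$, $w_1=v_2=0$ and $w_2=v_3=I(X_1>0)$. Then $Y_1=0$ and $l_1(c)=I(X_1>0)\E_0[c-\Lambda_2]^+$. For $c>0$ we get $B(T(c))=1+\Pp_0(\Lambda_2<c)/2$, which takes every admissible value. On $\{X_1\leq0\}$ the test stops at time 1 with $Y_1=0$, so \eqref{pos} fails.

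\medskip
For independent observations, the monotonicity conditions of Theorem 3 in HTX rule out ties as soon as $w_1>0$.

\medskip
\textbf{Theorem 2.} \textit{Assume \eqref{lr}. Let the observations be independent under $\Pp_0$, and let $\Lambda^{(k)}_j=\Lambda_j$ depend on $X_j$ only. Suppose that $w_1>0$ and that $w_{n+1}=w_{n+1}(Y_n)$ and $v_{n+1}=v_{n+1}(Y_n)$ for $0\leq n\leq N$, where $y+w_{n+1}(y)$ is nondecreasing and $v_{n+1}(y)$ is nonincreasing. Then there are no ties at any $c\geq0$.}

\medskip
Non-random weights and the CUSUM weights $(1-Y_n)^+$ have these monotonicity properties. This gives the following corollary.

\medskip
\textbf{Corollary 1.} \textit{For observations as in Theorem 2, Theorem 1 of HTX holds as stated whenever $w_1>0$ and each weight $w_{n+1},v_{n+1}$ is non-random or equal to $(1-Y_n)^+$. This covers their weighted pairs $M_1,\ldots,M_6$, provided $w_1>0$ in $M_1$.}

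\section{Concluding remarks}

The recursion defining the control limit, summed up to an arbitrary alarm time, gives the exact excess delay of that alarm time. Optimality, uniqueness and the value of the optimum all follow from this one computation. It uses only a change of measure and the tower property. Attaining the level $\gamma$ needs, in addition, dominated convergence and the intermediate value theorem.

For (i) and (iii) of Theorem 1, the absence of atoms is used only for $\Lambda^{(1)}_1$ and only to settle ties. These two parts therefore extend to discrete observations if an independent uniform variable, added to $\F_1$, plays that role.

\newpage
\noindent\textbf{APPENDIX: PROOFS OF THEOREMS}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\medskip
\textbf{Proof of Theorem 1.} We prove the identity, then attain the level $\gamma$, and then read off (i)--(iii).

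\medskip
\textbf{Step I.} \emph{The identity.} Let $T\in\mathfrak{T}_N$. Since $(T-k)^+=\sum_{n=k}^NI(T>n)$ and $w_kI(T>n)$ is $\F_n$-measurable for $n\geq k$, a change of measure gives, as in HTX,
\begin{equation}\label{com}
A(T)=\sum_{k=1}^N\sum_{n=k}^N\E_0\Big(w_kI(T>n)\prod_{j=k}^n\Lambda^{(k)}_j\Big)=\E_0\Big(\sum_{n=0}^{T-1}Y_n\Big).
\end{equation}
Fix $c\geq0$ and put $D_n=l_n(c)-Y_n$. As $Y_n=l_n(c)-D_n^++D_n^-$, the recursion \eqref{rec} reads
\[
Y_n=cv_{n+1}+\E_0(D_{n+1}^+-D_n^+\,|\,\F_n)+D_n^-,\qquad 0\leq n\leq N.
\]
Every term is integrable, except possibly the nonnegative terms $Y_n$ and $D_n^-$. Multiply by $I(T>n)$, take expectations and sum over $n$. The differences telescope to $D_T^+-D_0^+=D_T^+-l_0(c)$, so
\begin{equation}\label{id}
A(T)=cB(T)-\E_0(l_0(c))+R_c(T),\qquad R_c(T)=\E_0\Big(D_T^++\sum_{n=0}^{T-1}D_n^-\Big)\geq0.
\end{equation}
Each test $T=T(c,t)$ has $D_n\geq0$ for $n<T$ and $D_T\leq0$. Hence $R_c(T(c,t))=0$.

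\medskip
\textbf{Step II.} \emph{The level $\gamma$.} The set in \eqref{cg} contains 0, because $T(0)=1$. To bound it, let $S=\min\{1\leq n\leq N:Y_n>K\}$. As $S\uparrow N+1$ a.s. when $K\to\infty$, we can fix $K$ with $B(S)>\gamma$, and $A(S)\leq NK$ by \eqref{com}. For $c$ in the set, \eqref{id} applied to $T(c)$ and to $S$ gives
\[
c\gamma\geq cB(T(c))\geq\E_0(l_0(c))\geq cB(S)-NK.
\]
Thus $c_\gamma\leq NK/(B(S)-\gamma)<\infty$.

For $n\leq N$, the event $\{T(c)>n\}$ is defined by the strict inequalities $Y_m<l_m(c)$, $1\leq m\leq n$, and $\{\overline{T}(c)>n\}$ by the weak ones. So \eqref{lip} shows that, along sequences and a.s., $T(c)\uparrow T(c_\gamma)$ as $c\uparrow c_\gamma$ and $\overline{T}(c)\downarrow\overline{T}(c_\gamma)$ as $c\downarrow c_\gamma$. For $c>c_\gamma$ we have $B(\overline{T}(c))\geq B(T(c))>\gamma$. By \eqref{cg} and dominated convergence,
\begin{equation}\label{br}
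B(T(c_\gamma))\leq\gamma\leq B(\overline{T}(c_\gamma)).
\end{equation}
Since $\Lambda^{(1)}_1$ is finite and atomless, $B(T(c_\gamma,t))$ moves continuously from the left side of \eqref{br} to the right side as $t$ runs over $[0,\infty]$. It therefore equals $\gamma$ at a smallest point $t_\gamma$.

\medskip
\textbf{Step III.} \emph{The conclusions.} Write $c=c_\gamma$. If $B(T)\geq\gamma$, then \eqref{id} and $l_0(c)\geq0$ give
\begin{equation}\label{opt}
\J(T)=c-\frac{\E_0(l_0(c))}{B(T)}+\frac{R_c(T)}{B(T)}\ \geq\ c-\frac{\E_0(l_0(c))}{\gamma}=\J(T^*).
\end{equation}
This proves optimality. It also proves (iii), since $\E_0(l_0(c))=c\E_0(v_1)+\E_0[l_1(c)-Y_1]^+$.

If there are no ties at $c$, the two sides of \eqref{br} coincide. If $B(T(b))=\gamma$ for some $b$, then $b\leq c$ and $\gamma=B(T(b))\leq B(T(c))\leq\gamma$. In either case $t_\gamma=0$ and $T^*=T(c)$. The last equality forces $c>0$, because $B(T(0))<\gamma$. This completes (i).

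For (ii), let $T^*=T(c)$, $B(T)=\gamma$ and $\J(T)=\J(T^*)$. By \eqref{opt}, $R_c(T)=0$. Hence $D_T\leq0$, and so $T\geq T^*$ a.s. Now \eqref{com} gives
\[
0=A(T)-A(T^*)\geq\E_0\big(Y_{T^*}I(T>T^*)\big),
\]
and under \eqref{pos} this forces $T=T^*$ a.s. Conversely, on $H=\{T^*\leq N,\ Y_{T^*}=0\}$ we have
\[
0\leq cv_{T^*+1}\leq l_{T^*}(c)\leq Y_{T^*}=0.
\]
So the test $T^*+I(H)$ has the same $A$ and $B$ as $T^*$, and uniqueness fails if $\Pp_0(H)>0$. The same display shows that a tie occurs on $H$, so \eqref{pos} holds if there are no ties at $c$. It also holds if $w_1>0$ a.s., since the ratios have no atom at 0 and $Y_n\geq w_1\prod_{j=1}^n\Lambda^{(1)}_j$. \hfill$\Box$

\medskip
\textbf{Remark 2.} Suppose that some $\Pp_k$ is not absolutely continuous with respect to $\Pp_0$. Set $\Lambda^{(k)}_j=\infty$ where its denominator vanishes, let $0\cdot\infty=0$, and take finite versions of the $l_n(c)$. Put $\sigma=\min\{1\leq n\leq N:Y_n=\infty\}$. For $n\geq k$, the singular part of $\Pp_k$ on $\F_n$ gives no mass to $\{w_k>0,\ Y_n<\infty\}$, so \eqref{com} holds for every test $T\leq\sigma$. All tests constructed above are of this kind. Any competitor $T$ may be replaced by $\min\{T,\sigma\}$, which equals $T$ a.s. and has no larger $A$. Theorem 1 is therefore unchanged.

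\medskip
\textbf{Proof of Theorem 2.} Here $Y_{n+1}=(Y_n+w_{n+1}(Y_n))\Lambda_{n+1}$ for $0\leq n<N$. The first factor is a.s. positive because $w_1>0$, and the second is atomless and independent of $\F_n$. Hence $Y_1,\ldots,Y_N$ are atomless.

By \eqref{rec}, $l_n(c)=f_n(Y_n)$, where $f_N(y)=cv_{N+1}(y)$ and, with $g_n(y)=[f_n(y)-y]^+$,
\[
f_n(y)=cv_{n+1}(y)+\E_0\Big(g_{n+1}\big((y+w_{n+1}(y))\Lambda_{n+1}\big)\Big),\qquad n<N.
\]
If $f_{n+1}$ is nonincreasing, so are $g_{n+1}$ and $f_n$. Thus every $f_n$ is nonincreasing, and $y=f_n(y)$ has at most one root. The atomless variable $Y_n$ equals that root with probability zero. \hfill$\Box$

\end{document}
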